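# An Arcsine Law for the Empirical Likelihood Information Criterion under Misspecified Working Correlation

Claude

*Autonomous unpublished manuscript*

*Abstract:* Generalized estimating equations estimate a marginal mean consistently even when the working correlation is wrong. We ask whether the empirical likelihood criterion ELCIC, which selects the mean and correlation structures jointly, keeps this property. For marginal linear models with light-tailed continuous errors and Gaussian redundant covariates, we show that it does not, and we find the limiting distribution of the selected model. Suppose that every candidate correlation structure is wrong, by however small a fixed amount. Among mean models that contain the true one, independent noise covariates are then selected by independent tosses of a fair coin. Along a nested list, the number of redundant covariates selected follows the discrete arcsine law, whatever their mutual correlation. These limits depend neither on the error distribution nor on the misspecification. The critical penalty is $\sqrt n$ up to logarithmic factors. With Laplace tails, the criterion can also discard a true covariate of any strength, with probability tending to one and under every penalty.

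## 1. Introduction

The main attraction of generalized estimating equations (GEE) is that the within-subject correlation need not be modelled correctly (Liang and Zeger, 1986). An analyst usually chooses among the independence (IND), exchangeable (EXC) and first-order autoregressive (AR1) structures without believing any of them. A selection criterion for GEE will therefore often be used when all its candidate correlation structures are wrong.

Empirical likelihood (Owen, 2001; Qin and Lawless, 1994) gives information criteria for models defined by estimating equations. Kolaczyk (1995), Hong, Preston and Shum (2003) and Variyath, Chen and Abraham (2010) built such criteria on maximum empirical likelihood estimators. Chen and Lazar (2012) plugged in GEE estimators to choose a correlation structure, and Chen et al. (2019) extended this to joint selection of the mean and the correlation. Chen, Wang, Wu and Li (2022), henceforth CWWL, formulated the general plug-in criterion ELCIC. They proved its consistency when some candidate satisfies the full estimating equations, and they noted that under misspecification such a candidate need not exist. In joint selection, those equations involve the correlation as well as the mean. This raises our question: *which covariates does ELCIC select when the true mean model is a candidate but the true correlation structure is not?*

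Existing theory for misspecified models does not answer it. Sin and White (1996) and Rivers and Vuong (2002) treat criteria with regular expansions around a population limit, and the latter allow plug-in estimators. Chen, Hong and Shum (2007) compare misspecified models by empirical likelihood, but with bounded estimating functions. For unbounded functions, Schennach (2007) showed that misspecified empirical likelihood is irregular, and she traced this to large weights on a few extreme observations. Ghosh and Chaudhuri (2019) proved this degeneracy for one light-tailed equation. They also showed that the log ratio then has the order of $n$ divided by the sample maximum. Comparing two correct mean models requires the difference of two such statistics, with several equations, to an accuracy finer than $\sqrt n$. To our knowledge, no expansion of this accuracy has been available.

We derive this expansion and the resulting limit law for the selected model. Its nested form recalls the generalized arcsine law of Woodroofe (1982) for AIC, and we borrow his view of the selected order as the extremum of a random walk. For AIC the walk has a drift, and the probability of selecting the true model stays bounded away from zero as the list grows. Here the walk is symmetric, and that probability tends to zero.

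Section 2 gives the expansion and the limit law. Section 3 treats three cases, including one in which no penalty helps. Section 4 revisits the data analysis of CWWL, and Section 5 discusses remedies and limitations. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Empirical Likelihood for Joint Selection

Let $D_i=(Y_i,X_i,W_i)$, $i=1,\dots,n$, be independent and identically distributed. The response $Y_i$ holds $T\ge2$ repeated measurements. The covariate matrices $X_i$ and $W_i$ are $T\times p$ and $T\times k$, with $p,k\geq1$ fixed. The true model is
$$
Y_i=X_i\beta_0+\epsilon_i,\qquad E(\epsilon_i\mid X_i,W_i)=0,
$$
so the columns of $W_i$ are redundant. For the identity link, the full estimating function of CWWL (their Cases 2 and 3) is
$$
g(D,\gamma)=\begin{pmatrix}X^\top Ar\\ W^\top Ar\\ U(r)-h\end{pmatrix},\qquad r=Y-X\beta-W\theta,\qquad U_m(r)=\sum_{t=1}^{T-m}r_tr_{t+m}, \tag{2.1}
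$$
where $m=1,\dots,T-1$ and $\gamma=(\beta,\theta,A,h)$. Here $A$ is the inverse working correlation matrix. Up to a correction of order $1/n$, $h_m=(T-m)\phi\rho_m$, where $\phi$ is the dispersion and $\rho_m$ is the working correlation at lag $m$. The length of $g$ is $d=p+k+T-1$. The negative log empirical likelihood ratio is
$$
l(\gamma)=\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^\top g(D_i,\gamma)\},
$$
where the supremum is over those $\lambda$ that keep all arguments positive.

A candidate is a pair $(S,c)$. The set $S$ belongs to a family $\mathcal S$ of subsets of $\{1,\dots,k\}$ and lists the columns of $W$ used along with $X$. Thus $S=\emptyset$ is the true mean model. The index $c$ runs over finitely many correlation structures, with $q_c$ parameters each. Given plug-in estimators $\hat\gamma_{S,c}$, define
$$
\mathrm{ELCIC}(S,c)=2l(\hat\gamma_{S,c})+a_n(p+|S|+q_c),\qquad a_n\geq 0, \tag{2.2}
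$$
and let $(\hat S,\hat c)$ be a minimizer. The criterion of CWWL has $a_n=\log n$.

### 2.2 Expansion of ELCIC under Misspecified Correlation

**Condition 1** (Regularity). The matrix $E(X^\top X)$ is positive definite, and $P(\|X\|+\|\epsilon\|>t)\le C\exp(-t^\kappa)$ for some $C,\kappa>0$ and all $t>0$. Given $X=x$, the error has a positive density on $\mathbb R^T$ satisfying
$$
|\log f(e\mid x)-\log f(e'\mid x)|\le C(1+\|x\|+\|e\|+\|e'\|)^C\|e-e'\|.
$$

**Condition 2** (Redundant Covariates). We have $W=XB+ZH$ for fixed matrices $B$ and $H$, with $H$ invertible. The $T\times k$ matrix $Z$ is independent of $(X,\epsilon)$. Its columns are independent $N(0,\Gamma)$ vectors, with $\Gamma$ positive definite.

Condition 1 allows normal, logistic, Laplace and normal mixture errors. It also allows intercepts, time trends, and discrete or continuous baseline covariates in $X$. Condition 2 allows the redundant covariates to be correlated with each other, with $X$, and over time.

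**Condition 3** (Plug-in Estimators). Let $\Sigma=E(\epsilon\epsilon^\top)$. For each $c$ there is a function $F_c$, differentiable at $\Sigma$, such that for every $S$
$$
(\hat A_{S,c},\hat h_{S,c})=F_c\Big(n^{-1}\sum_i\epsilon_i\epsilon_i^\top\Big)+O_p(n^{-1}).
$$
The limit $(A_c,h_c)=F_c(\Sigma)$ has $A_c$ positive definite. The regression coefficients solve the GEE of model $S$ with the matrix $\hat A_{S,c}$.

**Condition 4** (Misspecified Correlation). For every $c$, we have $\mu_c=EU(\epsilon)-h_c\ne0$. No two of the matrices $A_c$ are proportional.

Condition 3 describes the usual moment estimators, with $\phi$ known or estimated. These are smooth functions of the residual second moment matrix. At any root-$n$ consistent coefficients, that matrix equals $n^{-1}\sum_i\epsilon_i\epsilon_i^\top+O_p(n^{-1})$. Condition 4 says that each structure gets some lag sum wrong, and that different structures have different limits.

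Let $P_S$ be the orthogonal projection of $\mathbb R^k$ onto the span of the columns of $H$ indexed by $S$. Let $u$ be uniform on the unit sphere of $\mathbb R^k$, and let $\xi\sim N(0,I_k)$ be independent of $u$.

**Theorem 1.** *Under Conditions 1–4, for each $c$ there are random $\tau_n,u_n,\xi_n$ such that, for every $S$,*
$$
2l(\hat\gamma_{S,c})-2l(\hat\gamma_{\emptyset,c})=\tau_n\{u_n^\top P_S\xi_n+o_p(1)\}. \tag{2.3}
$$
*The pair $(u_n,\xi_n)$ converges in distribution to $(u,\xi)$, and for some constant $K$,*
$$
P\{\sqrt n(\log n)^{-K}\le\tau_n\le\sqrt n(\log n)^K\}\to1.
$$

The two factors in (2.3) have different origins. The vector $\xi_n$ is the standardized score of the redundant covariates, which is an average over all subjects. The vector $u_n$ is the direction of the slope of $l$ in those covariates. To enforce a wrong correlation, empirical likelihood puts very large weights on at most $d$ subjects. Their redundant covariates do not average out, and the slope is almost of order $n$. The slope and the score are asymptotically independent, so fitting a redundant coefficient is as likely to raise $l$ as to lower it.

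### 2.3 Limit Law of the Selected Model

We can now state the main result.

**Theorem 2.** *Under Conditions 1–4, there is a constant $K$ with the following properties.*

*(a) If $a_n\le\sqrt n(\log n)^{-K}$, and in particular if $a_n=\log n$, then $\hat S$ converges in distribution to the almost surely unique minimizer*
$$
S^*=\arg\min_{S\in\mathcal S}\ u^\top P_S\xi .
$$

*(b) If $a_n\ge\sqrt n(\log n)^K$ and $\emptyset\in\mathcal S$, then $P(\hat S=\emptyset)\to1$.*

The law of $S^*$ does not involve the distribution of $(X,\epsilon)$, the cluster size, the candidate correlation structures, or the sizes of the $\mu_c$. For the two usual candidate families it is explicit.

**Corollary 1.** *Assume the conditions of Theorem 2(a).*

*(a) If $\mathcal S$ contains all subsets and $H$ has orthogonal columns, then $P(\hat S=S)\to2^{-k}$ for every $S$.*

*(b) If $\mathcal S=\{\emptyset,\{1\},\{1,2\},\dots,\{1,\dots,k\}\}$, then for every $B$ and $H$,*
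$$
P(|\hat S|=j)\to\binom{2j}{j}\binom{2k-2j}{k-j}4^{-k},\qquad j=0,\dots,k. \tag{2.4}
$$

*(c) If $\mathcal S$ contains the list in (b), then $\lim P(\hat S=\emptyset)\le\binom{2k}{k}4^{-k}\le(\pi k)^{-1/2}$.*

The limit (2.4) is the discrete arcsine law. Under it, the largest model is selected as often as the true one. Adding candidates that omit columns of $X$ can only lower the probability of selecting the true mean model.

## 3. Case Studies

**Case 1: A random intercept with serial correlation.** Let $T\ge3$, and let the errors be normal with unit variances and lag correlations
$$
\rho_m=\alpha+(1-\alpha)\varrho^m,\qquad 0<\alpha,\varrho<1. \tag{3.1}
$$
Take IND, EXC fitted from all pairs, and AR1 fitted from adjacent pairs. We have $\rho_1>\rho_2>0$ and $\rho_2-\rho_1^2=\alpha(1-\alpha)(1-\varrho)^2>0$. Hence each $\mu_c$ has a positive entry. The three limiting correlation matrices are distinct, so Condition 4 holds, however small $\alpha$ is.

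Now take seven jointly normal covariates, drawn independently at each visit, of which four are redundant, as in the third simulation design of CWWL. For a nested list, the limiting probabilities of keeping $0,1,2,3,4$ redundant covariates are
$$
\tfrac{70}{256},\quad\tfrac{40}{256},\quad\tfrac{36}{256},\quad\tfrac{40}{256},\quad\tfrac{70}{256}.
$$
If the covariates are independent and all subsets of the four are searched, the limiting probability of the true mean model is $1/16$.

**Case 2: Loss of a true covariate.** Theorem 2(b) might suggest raising the penalty. This is not a general remedy once smaller mean models compete.

Let $X$ be a single column of independent standard Laplace variables, and omit $W$ from (2.1). Let $\epsilon=b\omega+\eta$, where $\omega\ne0$ is fixed, $b$ is standard Laplace, $\eta$ is a centred normal vector, and $X,b,\eta$ are independent. We compare the true model $M_1$ with the empty model $M_0$, which sets $\beta=0$. Each is fitted with every structure $c$.

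**Theorem 3.** *Let $\beta_0\neq0$. Suppose that $\hat\beta-\beta_0=O_p(n^{-1/2})$ under $M_1$. Suppose that, for every candidate, $(\hat A,\hat h)$ converges in probability and the limit of $\hat A$ is positive definite. Define $\mu_c$ from the limit under $M_1$, and assume that no $\mu_c$ lies on the ray $\{-tU(\omega):t\ge0\}$. Then there is a constant $C$ such that, with probability tending to one, for every $c$,*
$$
l(\hat\gamma_{M_0,c})\le\frac{Cn}{(\log n)^2},\qquad l(\hat\gamma_{M_1,c})\ge\frac{n}{C(\log n)^{3/2}} .
$$
*Hence, for every penalty sequence $a_n\ge0$, ELCIC selects $M_0$ with probability tending to one.*

The ray condition holds for (3.1) with a Laplace random intercept. In that case all entries of $U(\omega)$ are positive, and each $\mu_c$ has a positive entry. Omitting the covariate lengthens the tails of the residuals, which makes a wrong correlation cheaper to enforce. In the limit this gain outweighs the cost of the wrong mean, for every $\beta_0\ne0$.

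**Case 3: The quadratic criterion.** Replace $2l$ in (2.2) by $J(\gamma)=n\bar g^\top\hat\Omega^{-1}\bar g$. Here $\bar g$ and $\hat\Omega$ are the sample means of $g(D_i,\gamma)$ and $g(D_i,\gamma)g(D_i,\gamma)^\top$. Under correct specification, $J$ and $2l$ agree to first order.

**Proposition 1.** *Under Conditions 1–3, $J(\hat\gamma_{S,c})-J(\hat\gamma_{\emptyset,c})=O_p(1)$. Hence, if $\emptyset\in\mathcal S$ and $a_n\to\infty$, the quadratic criterion selects $S=\emptyset$ with probability tending to one.*

This criterion uses the same equations and the same plug-in estimators as ELCIC. Theorem 2 is therefore not an instance of the regular root-$n$ effect of plug-in estimation studied by Rivers and Vuong (2002), which cancels between these models.

## 4. Real Data Example

CWWL analyse platelet counts of 1,463 participants in the Atherosclerosis Risk in Communities Study, so that $\log n=7.29$. Their Models 5, 6 and 1 are nested. Model 6 adds two nonsignificant covariates to Model 5, and Model 1 adds a third. Table 4 of their arXiv version reports these values of ELCIC.

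| Structure | Model 5 | Model 6 | Model 1 |
|---|---|---|---|
| AR1 | 68.4 | 80.6 | 86.7 |
| EXC | 69.5 | 84.4 | 91.8 |
| IND | 956.0 | 948.8 | 963.1 |

After the penalty is removed, the two successive changes in $2l$ are $(-2.4,-1.2)$ for AR1 and $(0.3,0.1)$ for EXC. For the badly fitting IND structure they are $(-21.8,7.0)$, and Model 6 is preferred to Model 5. Large changes of both signs are what (2.3) describes. The comparison is only suggestive, because the added covariates are measured at baseline and do not satisfy Condition 2.

## 5. Discussion

Our results do not contradict the consistency theorem of CWWL. They show that its assumption of a correct candidate is needed for the correlation block even when only the mean is of interest. There are two simple ways to restore that assumption. One is to include the stationary structure among the candidates. It matches every lag sum, so it has $\mu_c=0$ provided that its limiting matrix is positive definite. The other is to select covariates from the mean equations alone, as CWWL do in a supplementary simulation, and to choose the correlation afterwards.

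We have not optimized the logarithmic factors or run simulations, and the limits may be approached slowly when the misspecification is mild. The proofs use continuous responses, the identity link, and redundant covariates that vary within subjects. Count outcomes, redundant baseline covariates, and criteria based on maximum empirical likelihood estimators are not covered.

---

# Supplementary Material

Write $L=\log n$, and let "w.h.p." mean with probability tending to one. The notation $R_n\lesssim R_n'$ means that $R_n\le L^KR_n'$ w.h.p. for some constant $K$. The constants $C$ and $K$ may change between occurrences, and $n$ is always large.

Replacing $(W,\beta,\theta)$ by $(Z,\beta+B\theta,H\theta)$ multiplies $g$ by a fixed invertible matrix and leaves $l$ and $J$ unchanged. We therefore take $W=Z$, and in model $S$ we let $\theta$ range over the image of $P_S$.

Fix $c$, and write $A=A_c$, $h=h_c$ and $\gamma_c=(\beta_0,0,A,h)$. Put
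$$
G(x,e,z)=\big(x^\top Ae,\ z^\top Ae,\ U(e)-h\big),\qquad G_i=G(X_i,\epsilon_i,Z_i)=g(D_i,\gamma_c).
$$
Then $EG_i=(0,0,\mu_c)$. Vectors in $\mathbb R^d$ are split in the same way, as in $\lambda=(\lambda_X,\lambda_Z,\lambda_U)$.

Let $Z_{i1}$ be the first column of $Z_i$. Let $G_{i1}=Z_{i1}^\top A\epsilon_i$ be the corresponding coordinate of $G_i$, and let $\lambda_1$ be its multiplier. The *reduced problem* is obtained by deleting this coordinate. It does not involve the $Z_{i1}$.

Choose $K_0\ge1$ so that w.h.p. all triples $(X_i,\epsilon_i,Z_i)$ lie in the cube $\mathcal B$ with centre $0$ and half-side $L^{K_0}$. On $\mathcal B$ we have $\|G\|\le M:=L^{2K_0+1}$. We use three facts.

**(F1)** Suppose that $0$ is interior to the convex hull of the $G_i$. Then the maximizer $\lambda$ is the unique vector for which the weights $w_i=(1+\lambda^\top G_i)^{-1}$ are positive and $\sum_iw_iG_i=0$. Moreover $\sum_iw_i=n$ (Owen, 2001, Chapter 3). By the implicit function theorem, $l$ is smooth in the $G_i$, with $dl=\sum_iw_i\lambda^\top dG_i$. If the hull contains the ball of radius $R$ about $0$, positivity gives $\|\lambda\|\le1/R$.

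**(F2)** Let $q$ be a polynomial on $\mathbb R^N$ of degree at most two that is affine in each variable, with $q(0)=0$. If some coefficient has absolute value at least $b$, then for $t>0$,
$$
\min_{\sigma\in\{-1,1\}^N}q(t\sigma)\le-\tfrac12b\min(t,t^2).
$$
Indeed, for uniform random signs $Eq(t\sigma)=0$. Each coefficient, multiplied by $t$ or $t^2$, is the expectation of $q(t\sigma)$ times a product of signs. Hence $E|q(t\sigma)|\ge b\min(t,t^2)$, and the negative part contributes half of this expectation.

**(F3)** Let $\mathcal K\subset\mathbb R^N$ be a convex body, let $\mathcal E\subset\mathcal K$ have positive Lebesgue measure, and let $q$ be a polynomial of degree at most $m$. Then $\sup_{\mathcal K}|q|\le(4N|\mathcal K|/|\mathcal E|)^m\sup_{\mathcal E}|q|$ (Brudnyi and Ganzburg, 1973). Consequently, if $\mathcal K\supset[-1,1]^N$ and $q$ has a coefficient of absolute value at least $b$, then
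$$
|\{y\in\mathcal K:|q(y)|\le t\}|\le C|\mathcal K|(t/b)^{1/m}.
$$

## S1 Technical Proofs

### S1.1 Proof of Theorem 1

The proof needs five lemmas. Lemmas 1–4 also hold for the reduced problem, with the same proofs.

**Lemma 1.** *For some $\kappa_1>0$, w.h.p. the convex hull of the $G_i$ contains the ball of radius $L^{\kappa_1}$ about $0$, so that $\|\lambda\|\le L^{-\kappa_1}$. Also, w.h.p. $n^{-1}\sum_i|v^\top G_i|\ge\|v\|/C$ for all $v$.*

*Proof.* Choose finitely many points $x_a$ in the support of $X$ such that $\sum_ax_a^\top x_a$ is positive definite. Let $v$ be a unit vector. The polynomial $v^\top G(x_a,\cdot,\cdot)$ is affine in each coordinate of $(e,z)$. Its nonconstant coefficients are the entries of $Ax_av_X$, of the matrices $v_{Z,j}A$, and of $v_U$. For some $a$, one of them has absolute value at least a constant $b_0>0$ that does not depend on $v$.

Let $t\ge1$. By (F2), there is a point $y$ with all coordinates $\pm t$ such that $v^\top G(x_a,y)\le\|h\|-b_0t/2$. On a ball of sufficiently small constant radius about $(x_a,y)$, the value of $G$ changes by at most $b_0t/4$.

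The number of such balls is bounded. By Conditions 1 and 2, each has probability at least $\exp(-Ct^C)$. Take $t=L^{2\kappa_1}$, with $\kappa_1$ so small that this probability exceeds $n^{-1/2}$. Then w.h.p. every ball contains an observation. Hence $\min_iv^\top G_i\le-L^{\kappa_1}$ for all unit $v$, which proves the first claim.

The same argument shows that $E|v^\top G_1|>0$ for every unit $v$. The second claim follows from compactness of the sphere and the uniform law of large numbers. ∎

**Lemma 2.** *There are a constant $K_1$ and a nonrandom set $\mathcal O\subset\mathcal B$ with the following properties. Call subject $i$ outer if $(X_i,\epsilon_i,Z_i)\in\mathcal O$.*

*(a) W.h.p., every subject with $w_i>L^{K_1}$ is outer.*

*(b) Let an event be attached to each $m$-tuple of distinct subjects $(i,j_2,\dots,j_m)$. Suppose that, for any fixed values of $X_i$ and of the other subjects' data, the values of $(\epsilon_i,Z_i)$ in the cube for which the event occurs have Lebesgue measure at most $V$. Then the probability that the event occurs for some tuple of outer subjects is at most $L^{mK_1}V$.*

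*Proof.* Let $\tilde f(y\mid x)$ be the conditional density of $y=(\epsilon,Z)\in\mathbb R^N$. Choose $t_n=L^{-K}$ so that, within distance one of $\mathcal B$, changing each coordinate of $y$ by at most $t_n$ changes $\tilde f$ by a factor of at most two. Put
$$
\alpha_n=t_n^2L^{-2K_0}/(16T^2).
$$
Partition $\mathcal B$ into equal cubic cells whose side $\delta$ lies between $\frac12\alpha_nL^{-K_0-1}$ and $\alpha_nL^{-K_0-1}$. The number of cells is at most a power of $L$. Let $\mathcal O$ be the union of the cells with probability less than $2L/n$.

(a) Take any other cell and translate its $e$-coordinates by $t_n\sigma$, where $\sigma\in\{-1,1\}^T$. The translate has probability at least $L/n$, so it is empty with probability at most $1/n$. Hence w.h.p. all these translates are occupied. On each of them $G$ varies by at most $C\delta L^{K_0}\le\alpha_n$.

Suppose that $i$ is not outer and $w_i\ge4$. Set $q(e)=1+\lambda^\top G(X_i,e,Z_i)$. Then $q(\epsilon_i)\le1/4$, while $q(0)=1-\lambda_U^\top h\ge1/2$ by Lemma 1. So the polynomial $q(\epsilon_i+\cdot)-q(\epsilon_i)$ has a coefficient of absolute value at least $L^{-2K_0}/(4T^2)$. By (F2), some $\sigma$ gives
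$$
q(\epsilon_i+t_n\sigma)\le q(\epsilon_i)-2\alpha_n .
$$
A subject $j$ in the corresponding translate satisfies $0<1+\lambda^\top G_j\le q(\epsilon_i)-\alpha_n$. Thus $w_i<1/\alpha_n$, which is at most a power of $L$.

(b) For fixed $x$, the density $\tilde f$ varies by a factor of at most two within a cell. Hence $\tilde f(y\mid x)\le2\delta^{-N}P(\mathcal O\mid X=x)$ on $\mathcal O$. Integrate first over $(\epsilon_i,Z_i)$ and then sum over tuples. This gives the bound $2\delta^{-N}V\{nP(\mathcal O)\}^m$. Both $\delta^{-N}$ and $nP(\mathcal O)$ are at most powers of $L$. ∎

**Lemma 3.** *There is a constant $K_2$ such that w.h.p. the set $\mathcal I=\{i:w_i>L^{K_2}\}$ has at most $d$ elements and*
$$
\Big\|\sum_{i\in\mathcal I}z_iG_i\Big\|\ge L^{-K_2}\sum_{i\in\mathcal I}|z_i|\qquad\text{for all real }z_i. \tag{S1.1}
$$
*Moreover, $\max_iw_i\gtrsim n$.*

*Proof.* For a set $\mathcal J$ of subjects whose $G_j$ are linearly independent, let $\lambda_{\mathcal J}$ be the solution of least norm of $1+\lambda_{\mathcal J}^\top G_j=0$, $j\in\mathcal J$. Set $\lambda_\emptyset=0$. For any vector $v$, the polynomial $1+v^\top G(x,\cdot,\cdot)$ has $1-v_U^\top h$ and the entries of $v_U$ among its coefficients. One of these is bounded away from zero, uniformly in $v$ and $x$. By (F3) and Lemma 2(b), we can therefore choose $b=L^{-K}$ so that w.h.p.
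$$
|1+\lambda_{\mathcal J}^\top G_i|\ge b \tag{S1.2}
$$
for all such sets $\mathcal J$ of outer subjects and all outer $i\notin\mathcal J$.

Define $\eta_0=1$ and $\eta_{m+1}=\eta_m^2b/(18M)$. Choose $K_2\ge K_1$ so that $t:=L^{-K_2}\le\eta_{d+1}$. Every $i\in\mathcal I$ is outer and has $0<1+\lambda^\top G_i<t$. We show by induction on $m\le d+1$ that $\|\sum z_jG_j\|\ge\eta_m\sum|z_j|$ for sums over $m$-element subsets of $\mathcal I$. The case $m=0$ is trivial.

Let $\mathcal J\subset\mathcal I$ have $m\le d$ elements, let $i\in\mathcal I\setminus\mathcal J$, and write $\eta=\eta_m$. Writing $\lambda_{\mathcal J}=\sum_j y_jG_j$ gives
$$
\|\lambda_{\mathcal J}\|^2=-\sum_jy_j\le\|\lambda_{\mathcal J}\|/\eta .
$$
So $v=\lambda_{\mathcal J}-\lambda$ has norm at most $2/\eta$. It satisfies $|v^\top G_j|\le t$ for $j\in\mathcal J$, and $|v^\top G_i|\ge b/2$ by (S1.2).

Let $R=\|\sum_{j\in\mathcal J\cup\{i\}}z_jG_j\|$, where $\sum|z_j|=1$. Taking the inner product with $v$, and separately using the induction hypothesis, gives
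$$
|z_i|b/2\le2R/\eta+t,\qquad \eta(1-|z_i|)\le R+M|z_i|.
$$
Therefore
$$
\eta\le R+2M|z_i|\le\frac{9MR}{\eta b}+\frac{4Mt}{b}.
$$
The last term is at most $\eta/2$, so $R\ge\eta_{m+1}$. This completes the induction. Any $d+1$ vectors in $\mathbb R^d$ are dependent, so $|\mathcal I|\le d$, and (S1.1) follows.

For the last claim, note that $|w_i-1|=w_i|\lambda^\top G_i|$, and that $w_i\le2$ when $\|G_i\|\le L^{\kappa_1}/2$. Hence
$$
\sum_{i\notin\mathcal I}|w_i-1|\,\|G_i\|\le2\|\lambda\|\sum_i\|G_i\|^2+L^{K_2}\sum_i\|G_i\|^2\,1\{\|G_i\|>L^{\kappa_1}/2\}.
$$
The right side is $o_p(n)$, by Lemma 1 and because $G_1$ has moments of all orders. Since $\sum_iw_iG_i=0$ and $|\mathcal I|\le d$, we obtain
$$
\sum_{i\in\mathcal I}w_iG_i=-n\{EG_1+o_p(1)\}.
$$
The left side has norm at most $dM\max_iw_i$, and $EG_1\ne0$ by Condition 4. ∎

**Lemma 4.** *There is a constant $K$ such that w.h.p. the following holds for every $\delta\in[0,1]$. If $\tilde w_i>0$, $\sum_i\tilde w_i=n$, $\|\tilde\lambda\|\le1$ and*
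$$
\max_i|\tilde w_i^{-1}-1-\tilde\lambda^\top G_i|\le\delta,\qquad\Big\|\sum_i\tilde w_iG_i\Big\|\le n\delta,
$$
*then $\|\tilde\lambda-\lambda\|+n^{-1}\sum_i|\tilde w_i-w_i|\le L^K\delta^{1/2}$.*

*Proof.* The difference $w_i^{-1}-\tilde w_i^{-1}$ is within $\delta$ of $(\lambda-\tilde\lambda)^\top G_i$. Hence
$$
\Delta:=\sum_i\frac{(\tilde w_i-w_i)^2}{w_i\tilde w_i}=\sum_i(\tilde w_i-w_i)(w_i^{-1}-\tilde w_i^{-1})\le4n\delta .
$$
By the Cauchy–Schwarz inequality,
$$
\sum_{i\notin\mathcal I}|\tilde w_i-w_i|\le(\Delta L^{K_2}n)^{1/2}\le 2L^{K_2/2}n\delta^{1/2}.
$$
The remaining weights are controlled by (S1.1):
$$
L^{-K_2}\sum_{i\in\mathcal I}|\tilde w_i-w_i|\le\Big\|\sum_{i\in\mathcal I}(\tilde w_i-w_i)G_i\Big\|\le n\delta+M\sum_{i\notin\mathcal I}|\tilde w_i-w_i| .
$$
Finally, all $w_i^{-1}$ and $\tilde w_i^{-1}$ are at most $3M$. So $\sum_i|w_i^{-1}-\tilde w_i^{-1}|\le3M(n\Delta)^{1/2}$, which gives
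$$
n^{-1}\sum_i|(\lambda-\tilde\lambda)^\top G_i|\le6M\delta^{1/2}+\delta.
$$
The second claim of Lemma 1 now bounds $\|\lambda-\tilde\lambda\|$. ∎

Suppose that the $G_i$ are replaced by any vectors $\tilde G_i$ with $\max_i\|\tilde G_i-G_i\|\lesssim n^{-1/2}$. By Lemma 1, the hull contains the unit ball all along the segment between the two arrays. The new solution thus satisfies the hypotheses of Lemma 4 with $\delta\lesssim n^{-1/2}$. Together with (F1), this gives
$$
|\tilde l-l|\lesssim n^{1/2},\qquad\|\tilde\lambda-\lambda\|+n^{-1}\sum_i|\tilde w_i-w_i|\lesssim n^{-1/4}, \tag{S1.3}
$$
uniformly over perturbations that satisfy a common bound.

Let $s$ be the gradient of $l$ with respect to $\theta$ at $\gamma_c$. By (F1),
$$
s=-\sum_iw_iZ_i^\top\{AX_i\lambda_X+AZ_i\lambda_Z+\nabla(\lambda_U^\top U)(\epsilon_i)\}. \tag{S1.4}
$$

**Lemma 5.** *We have $|\lambda_1|\gtrsim1$ and $n\lesssim\|s\|\lesssim n$.*

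*Proof.* Let $w_i^-$ be the weights of the reduced problem. By Lemma 3, the largest of them is $\gtrsim n$. For that subject, the polynomial $q$ in the proof of Lemma 2(a) falls from at least $1/2$ at $e=0$ to at most $1/4$ at $e=\epsilon_i$. Its Lipschitz constant on the cube is at most $CL^{K_0}$, so $\|\epsilon_i\|\gtrsim1$.

Condition on everything except the $Z_{i1}$. Then $\sum_iw_i^-G_{i1}$ is centred normal, with variance
$$
\sum_i(w_i^-)^2\epsilon_i^\top A\Gamma A\epsilon_i\gtrsim n^2 .
$$
Therefore $|\sum_iw_i^-G_{i1}|\gtrsim n$.

If $M|\lambda_1|>1$, the first claim holds. Otherwise, apply Lemma 4 to the reduced problem, with $\tilde w=w$, with $\tilde\lambda$ obtained from $\lambda$ by deleting $\lambda_1$, and with $\delta=M|\lambda_1|$. Since $\sum_iw_iG_{i1}=0$,
$$
n\lesssim\Big|\sum_i(w_i^--w_i)G_{i1}\Big|\lesssim n|\lambda_1|^{1/2}.
$$
This proves the first claim.

The upper bound on $\|s\|$ follows from (S1.4) and $\sum_iw_i=n$. For the lower bound, Lemmas 2(a) and 3 and the first claim give a constant $K$ such that w.h.p. some outer subject has $w_i|\lambda_1|\ge nL^{-K}$. Let $\mathcal E_i$ be the event that $0$ is interior to the hull, that $w_i|\lambda_1|\ge nL^{-K}$, and that the first coordinate of $s$ satisfies $|s_1|\le nL^{-K'}$.

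Since $T\ge2$, there is a unit vector $v$ orthogonal to $A\epsilon_i$. Move $Z_{i1}$ along the line $Z_{i1}+tv$, keeping all other data fixed. None of the $G_j$ changes, so neither do $\lambda$ and the weights. By (S1.4), $s_1$ is a quadratic in $t$ with leading coefficient $-w_i\lambda_1v^\top Av$. The part of the line on which $\mathcal E_i$ occurs therefore has length at most $CL^{(K-K')/2}$.

By Fubini's theorem and Lemma 2(b), the probability that $\mathcal E_i$ occurs for some outer $i$ is at most $L^{K''-K'/2}$, where $K''$ does not depend on $K'$. Taking $K'>2K''$ completes the proof. ∎

*Proof of Theorem 1.* Put
$$
\nu^2=\sum_i\epsilon_i^\top A\Gamma A\epsilon_i,\qquad \xi_n=\nu^{-1}\sum_iZ_i^\top A\epsilon_i .
$$
Then $\nu^2/n$ tends to a positive constant. Given all the $(X_i,\epsilon_i)$, the vector $\xi_n$ is $N(0,I_k)$.

We first expand the estimators. By Condition 3, $\hat A-A=O_p(n^{-1/2})$. Hence
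$$
n^{-1}\sum_iX_i^\top\hat AZ_i=O_p(n^{-1/2}),\qquad n^{-1}\sum_iZ_i^\top\hat AZ_i=\operatorname{tr}(A\Gamma)I_k+O_p(n^{-1/2}).
$$
Replacing $\hat A$ by $A$ in $n^{-1}\sum_i(X_i,Z_i)^\top\hat A\epsilon_i$ causes an error of $O_p(n^{-1})$. The GEE of model $S$ thus gives
$$
\hat\theta_S=\frac{\nu P_S\xi_n}{n\operatorname{tr}(A\Gamma)}+O_p(n^{-1}),\qquad
\hat\beta_S-\beta_0=\{E(X^\top AX)\}^{-1}\frac1n\sum_iX_i^\top A\epsilon_i+O_p(n^{-1}). \tag{S1.5}
$$
So each $\hat\gamma_{S,c}$ is within $O_p(n^{-1/2})$ of $\gamma_c$. Apart from $\theta$, all components of $\hat\gamma_{S,c}-\hat\gamma_{\emptyset,c}$ are $O_p(n^{-1})$.

Next we linearize $l$. By (F1), $\nabla l(\gamma)=\sum_iw_i(\gamma)\{\partial g(D_i,\gamma)/\partial\gamma\}^\top\lambda(\gamma)$. The function $g$ is a polynomial in the data and $\gamma$. So (S1.3) gives, uniformly for $\|\gamma-\gamma_c\|\le Ln^{-1/2}$,
$$
\|\nabla l(\gamma)\|\lesssim n,\qquad\|\nabla l(\gamma)-\nabla l(\gamma_c)\|\lesssim n^{3/4}.
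$$
Set $u_n=s/\|s\|$ and $\tau_n=2\nu\|s\|/\{n\operatorname{tr}(A\Gamma)\}$. Integrating the gradient from $\hat\gamma_{\emptyset,c}$ to $\hat\gamma_{S,c}$ yields
$$
\big|2l(\hat\gamma_{S,c})-2l(\hat\gamma_{\emptyset,c})-\tau_nu_n^\top P_S\xi_n\big|\lesssim n^{1/4}.
$$
By Lemma 5, $\sqrt n\lesssim\tau_n\lesssim\sqrt n$. This proves (2.3).

It remains to find the joint limit of $(u_n,\xi_n)$. Define
$$
Z_i^\circ=Z_i-\nu^{-1}\Gamma A\epsilon_i\xi_n^\top .
$$
Given all the $(X_i,\epsilon_i)$, the array $Z^\circ$ and the vector $\xi_n$ are jointly normal and uncorrelated. The conditional law of $\xi_n$ is fixed, so $\xi_n$ is independent of $(X_i,\epsilon_i,Z_i^\circ)_{i\le n}$.

Let $s^\circ$ be the gradient (S1.4) computed from these modified data, with $s^\circ=0$ if it is undefined. We have $\max_i\|Z_i^\circ-Z_i\|\lesssim n^{-1/2}$, so (S1.3) gives $\|s^\circ-s\|\lesssim n^{3/4}$. By Lemma 5, $s^\circ\ne0$ w.h.p., and $u_n^\circ=s^\circ/\|s^\circ\|$ satisfies $u_n^\circ-u_n=o_p(1)$.

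For an orthogonal $k\times k$ matrix $O$, the substitution $Z_i\mapsto Z_iO$ preserves the law of the data. It sends $Z_i^\circ$ to $Z_i^\circ O$ and $s^\circ$ to $O^\top s^\circ$. Hence, given $s^\circ\ne0$, the pair $(u_n^\circ,\xi_n)$ has exactly the law of $(u,\xi)$. ∎

### S1.2 Proof of Theorem 2

We first show that the choice of correlation structure is made on a larger scale than (2.3).

**Lemma 6.** *If $c'\ne c$, then $|l(\gamma_c)-l(\gamma_{c'})|\gtrsim n$.*

*Proof.* Write $A'=A_{c'}$, and let $b(e)$ be the length of the component of $Ae$ orthogonal to $A'e$. Then
$$
b(e)^2\|A'e\|^2=\|Ae\|^2\|A'e\|^2-(e^\top AA'e)^2 .
$$
This polynomial is not identically zero, because $A$ and $A'$ are not proportional. By (F3) and Lemma 2(b), $b(\epsilon_i)\gtrsim1$ uniformly over outer subjects. By Lemmas 2(a), 3 and 5, there is a constant $K$ such that w.h.p. some outer subject satisfies
$$
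w_i|\lambda_1|b(\epsilon_i)\ge nL^{-K}. \tag{S1.6}
$$
Apply Lemma 1 to the two halves of the sample. It shows that w.h.p., for every $i$, the origin is interior to the hull of $\{G_j:j\ne i\}$. Let $\mathcal E_i$ be the event that this interior condition and (S1.6) hold, and that $|l(\gamma_c)-l(\gamma_{c'})|\le nL^{-K'}$.

Fix data for which the interior condition holds and $b(\epsilon_i)>0$. Let $v$ be the unit vector along the component of $A\epsilon_i$ orthogonal to $A'\epsilon_i$. On the line $Z_{i1}+tv$, the value $l(\gamma_{c'})$ is constant. The value $l(\gamma_c)=F(t)$ is smooth, and $F'(t)=w_i\lambda_1b(\epsilon_i)$ by (F1).

If $F'(t)=0$, then $\lambda_1=0$. The weights then equal the reduced weights, and $\sum_jw_j^-G_{j1}=0$. This last equation is affine in $t$ with slope $w_i^-b(\epsilon_i)>0$, so it has only one solution. Thus the line splits into at most two intervals on which $F$ is monotone.

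On $\mathcal E_i$, the value $F(t)$ lies in an interval of length $2nL^{-K'}$, and $|F'(t)|\ge nL^{-K}$. So $\mathcal E_i$ occupies a length of at most $4L^{K-K'}$ on the line. As in Lemma 5, Fubini's theorem and Lemma 2(b) complete the proof when $K'$ is large. ∎

*Proof of Theorem 2.* Take $K$ larger than the constants of Theorem 1 for all $c$. In part (b), $\tau_n/a_n\to0$ in probability. So w.h.p. $(\emptyset,c)$ beats $(S,c)$ for every $c$ and every $S\ne\emptyset$.

Consider part (a). The projections $P_S$ are distinct because $H$ is invertible. So the variables $u^\top P_S\xi$ are almost surely distinct. Since $a_n/\tau_n\to0$ in probability, the proof of Theorem 1 shows that w.h.p. the best mean model for structure $c$ is $\arg\min_Su_n^{\circ\top}P_S\xi_n$.

By (S1.3), $|\mathrm{ELCIC}(S,c')-2l(\gamma_{c'})|\lesssim\sqrt n$ for all $S$ and $c'$. Lemma 6 then shows that w.h.p. $\hat c$ is the unique minimizer of $l(\gamma_{c'})$ over $c'$.

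Fix $c$, and recompute all the values $l(\gamma_{c'})$ from the array $Z^\circ$ constructed for $c$. Let $\mathcal A_c$ be the event that $c$ is their unique minimizer. By (S1.3), each value has changed by $\lesssim\sqrt n$. So by Lemma 6, the symmetric difference of $\mathcal A_c$ and $\{\hat c=c\}$ has probability tending to zero.

The event $\mathcal A_c$ depends only on $(X_i,\epsilon_i,Z_i^\circ)_{i\le n}$, and it is invariant under $Z_i^\circ\mapsto Z_i^\circ O$. Conditioning on it therefore leaves the law of $(u_n^\circ,\xi_n)$ unchanged. Hence
$$
P(\hat c=c,\ \hat S=S)=P(\hat c=c)\,P(S^*=S)+o(1).
$$
Summing over $c$ proves (a). ∎

### S1.3 Proof of Corollary 1

Write $u=\zeta/\|\zeta\|$, where $\zeta\sim N(0,I_k)$ is independent of $\xi$. Apply the Gram–Schmidt process to the columns of $H$ to obtain an orthonormal basis $o_1,\dots,o_k$. The variables $V_j=(o_j^\top\zeta)(o_j^\top\xi)$ are independent, with a common continuous symmetric law.

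In (a) and (b), $\zeta^\top P_S\xi=\sum_{j\in S}V_j$ for every candidate $S$. In (a), the minimizer is $\{j:V_j<0\}$, which is uniform over all subsets.

In (b), $|S^*|$ is the position of the minimum of the partial sums $0,V_1,\dots,V_1+\dots+V_k$. By Sparre Andersen's theorem, this position has the law (2.4) for every continuous symmetric step distribution (Feller, 1971, Section XII.8).

For (c), the event $S^*=\emptyset$ requires $\emptyset$ to be the best member of the nested list. Its probability is therefore at most the value of (2.4) at $j=0$. ∎

### S1.4 Proof of Theorem 3

W.h.p., $\max_i(|b_i|+\|X_i\|)\le CL$ and $\max_i\|\eta_i\|\le CL^{1/2}$. Fix $c$.

Consider $M_0$, and let $A$ be the limit of $\hat A$ under this model. Define the homogeneous quadratic map
$$
Q(x,b)=\big(x^\top Ar,\ U(r)\big),\qquad r=\beta_0x+b\omega .
$$
Uniformly in $i$, the fitted estimating functions satisfy $g_i/L^2=Q(X_i/L,b_i/L)+o_p(1)$.

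For every $v=(v_X,v_U)\ne0$, the form $v^\top Q$ takes a negative value. If $v_X\ne0$, take $x=(1-b)\omega/\beta_0$. Then $r=\omega$, and $x^\top Ar=(1-b)\omega^\top A\omega/\beta_0$ can be given any value by the choice of $b$. If $v_X=0$, then $r$ can be chosen freely, and (F2) applies to $v_U^\top U(r)$.

By homogeneity and compactness, there are a constant $\kappa_2>0$ and finitely many open balls in $\{\|x\|_1+|b|<1/2\}$ such that, for each unit $v$, we have $v^\top Q\le-2\kappa_2$ throughout one of the balls. Each ball contains $(X_i,b_i)/L$ with probability at least $n^{-1/2}$. So w.h.p. all the balls are occupied, and $\min_iv^\top g_i\le-\kappa_2L^2$ for all unit $v$. By (F1), $\|\lambda\|\le1/(\kappa_2L^2)$. The mean $\bar g$ converges in probability, so w.h.p.
$$
l(\hat\gamma_{M_0,c})\le n\lambda^\top\bar g\le Cn/L^2 .
$$

Now consider $M_1$. Separating $-\mu_c$ from the closed cone $\{tU(\omega):t\geq0\}$ gives a vector $v$ with $v^\top U(\omega)\ge0$ and $v^\top\mu_c>0$. W.h.p. the fitted residuals satisfy $\max_i\|\hat r_i-b_i\omega\|\le CL^{1/2}$. Hence, for some constant $C_1$ and all $i$,
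$$
V_i:=v^\top\{U(\hat r_i)-\hat h\}\ge b_i^2v^\top U(\omega)-C_1L^{3/2}\ge-C_1L^{3/2}.
$$
Also, $n^{-1}\sum_iV_i\to v^\top\mu_c$ in probability, and $n^{-1}\sum_iV_i^2=O_p(1)$.

Take $\lambda=(0,tv)$ with $t=1/(2C_1L^{3/2})$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$
l(\hat\gamma_{M_1,c})\ge t\sum_iV_i-t^2\sum_iV_i^2=nt\{v^\top\mu_c+o_p(1)\}.
$$
Thus w.h.p., for every $c$, the candidate $(M_0,c)$ has a smaller value of $l$ than $(M_1,c)$, and its penalty is no larger. ∎

### S1.5 Proof of Proposition 1

Let $m_n$ collect the sample moments of $(X,\epsilon,Z)$ of order at most four, and let $m=Em_n$. Then $J(\gamma)=n\Phi(\gamma,m_n)$ for a fixed rational function $\Phi$. The proof of Lemma 1 shows that $E(G_1G_1^\top)$ is positive definite, so $\Phi$ is smooth near $(\gamma_c,m)$.

The substitution $Z\mapsto-Z$ preserves the law of the data. Hence $\Phi(\gamma,m)$ is even in $\theta$, and $\partial\Phi/\partial\theta$ vanishes at $(\gamma_c,m)$. Since $m_n-m=O_p(n^{-1/2})$, the derivative of $J$ with respect to $\theta$ is $O_p(n^{1/2})$ on the segment from $\hat\gamma_{\emptyset,c}$ to $\hat\gamma_{S,c}$. Its other derivatives are $O_p(n)$ there.

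By Condition 3 and (S1.5), the increment of $\theta$ along this segment is $O_p(n^{-1/2})$, and the other increments are $O_p(n^{-1})$. The change in $J$ is therefore $O_p(1)$. ∎
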